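\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,mathptmx,bm,cite}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{{\bm e}}
\newcommand{\ts}{t_{\rm s}}
\newcommand{\te}{t_{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\begin{IEEEproof}}
\newcommand{\pe}{\end{IEEEproof}}

\begin{document}
\title{\LARGE\bf Optimal Consensus of Integrator Chains with Unknown Control Directions That May Reverse Infinitely Often}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal consensus for integrator chains of known, heterogeneous orders whose input gains are unknown bounded functions of time. A gain may vanish on intervals and change sign infinitely often with no dwell time, provided that its primitive moves by a fixed amount in every window of a fixed length. For scalar strongly convex costs with Lipschitz gradients and a uniformly strongly connected digraph with locally known out-degrees, we construct a deterministic distributed controller that measures only outputs and real-time gradients. It is tuned from bounds on the costs and the digraph and needs no information about the gains. Convergence is global and exponential, up to an error proportional to a known bound on disturbances and sensor noise. We also prove that the condition on the primitive is necessary for convergence that is uniform in the starting time. This holds for any feedback that tolerates some sensor noise, and for inputs of uniformly bounded size and variation even when the gains are known. Two analytic examples illustrate the results.
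\end{abstract}

\section{Introduction}

In an optimal consensus problem, a network of agents must bring their outputs to the minimizer of a sum of private costs. The case of single integrators is surveyed in \cite{yang}. For agents of higher order, a common approach is to embed a distributed signal generator in local tracking controllers \cite{embedded}. It has been carried over to uncertain nonlinear agents \cite{tangwang}, to unbalanced digraphs with output feedback \cite{zhang}, and to gradients that can be measured only at the current outputs \cite{liu}.

Tang \cite{tang} studied the problem for agents $y_i^{(n_i)}=b_iu_i$ with unknown nonzero constants $b_i$, over a fixed, weight-balanced and strongly connected digraph. Theorem~1 of \cite{tang} obtains asymptotic optimal consensus by state feedback with Nussbaum gains \cite{nussbaum}, using analytic gradients. Theorem~2 of \cite{tang} allows real-time gradients when all $b_i$ have the same sign. One motivation given there is that damage can reverse a control direction. Repeated reversals, however, are outside the scope of that design. As we show below, its adaptive gain can become unbounded when the direction alternates periodically, however long the period.

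Time-varying gains have been studied without the optimization requirement. Nussbaum-type consensus designs, reviewed in \cite{review}, cover time-varying actuator faults \cite{wang} and fault-induced sign switching \cite{switching}. For a single plant, extremum seeking can handle sufficiently regular gains that pass through zero, and yields practical stability on bounded sets of initial states \cite{scheinker,mazenc}. Exponential stabilization with a merely measurable gain is studied in \cite{chaillet,chitour}, where the gain is persistently exciting and nonnegative, so that the direction is known. We are not aware of a result that determines which measurable gains of unknown and changing sign can be overcome, even for a single integrator chain.

This paper answers that question for bounded gains and for convergence that is uniform in the starting time. The relevant quantity is the primitive $B(t)=\int_{t_0}^tb$. An input proportional to $B$ has an effect proportional to $\int_{t_0}^t bB=B(t)^2/2$, whose sign does not depend on $b$. The same identity underlies a classical arbitrage strategy for price paths of zero quadratic variation \cite{follmer,shiryaev}. In our problem $B$ is not observed, and we reconstruct it from the response to the input being applied.

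Several other ingredients are borrowed. Estimation by fast probing appears in \cite{miller}, and retuning after a failed performance test is standard in switching adaptive control \cite{fu}. Our generator follows the embedded approach of \cite{embedded,tang}. It combines push-sum averaging \cite{kempe,nedic} with the delay-tolerant averaging of local gradient steps used in \cite{mishchenko}.

There are two contributions. First, under the cost assumption of \cite{tang} and a weaker graph assumption, one controller achieves exponential optimal consensus for all bounded gains whose primitives move by a fixed amount in every window of a fixed length. The bound, the amount and the length are all unknown to it. Even for constant gains this improves both theorems of \cite{tang}, since real-time gradients are allowed with nonidentical directions, no output derivative is measured, and the transient obeys a linear bound. Second, this class of bounded gains is exact. Outside it, uniform convergence is impossible for any feedback that tolerates some sensor noise. It is also impossible for inputs of uniformly bounded size and variation designed with full knowledge of the gains.

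Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} states the problem. The controller and both theorems are in Section~\ref{sec:main}. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The Euclidean, sum and maximum norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The all-one vector is ${\bm 1}$, and $\ev_k$ is the $k$th coordinate vector of the dimension in use. Differential equations are understood in the sense of Carath\'eodory.

A time-varying digraph on $\mathcal N=\{1,\dots,N\}$ is given by a measurable matrix $\mathcal A(t)=[a_{ij}(t)]$ with $a_{ij}\ge0$ and $a_{ii}=0$. Agent $i$ receives from agent $j$ when $a_{ij}(t)>0$. The out-degree of node $i$ is $d_i=\sum_ja_{ji}$, and $L={\rm diag}(d_1,\dots,d_N)-\mathcal A$ satisfies ${\bm 1}^\top L=0$. In a weight-balanced digraph, $d_i$ equals the in-degree $\sum_ja_{ij}$.

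Let $A\in\R^{n\times n}$ have ones on the superdiagonal and zeros elsewhere, and put
\begin{align*}
\phi(s)&=e^{-As}\ev_n={\rm col}\Big(\frac{(-s)^{n-1}}{(n-1)!},\dots,-s,1\Big),\\
W&=[\phi(0)~~\phi(1)~\cdots~\phi(n-1)].
\end{align*}
The matrix $W$ is invertible, being a Vandermonde matrix up to the scaling and order of its rows.

We also use the mean value theorem for finite differences. If $y\in C^{n-1}$ and $\epsilon>0$, then for some $t'\in[t-(n-1)\epsilon,t]$,
\begin{align}\label{eq:mvt}
\epsilon^{1-n}\sum_{m=0}^{n-1}(-1)^m\binom{n-1}{m}y(t-m\epsilon)=y^{(n-1)}(t').
\end{align}

\section{Problem Formulation}\label{sec:form}

The agents are
\begin{align}\label{sys:agent}
y_i^{(n_i)}=b_i(t)u_i+\nu_i(t),\quad i\in\mathcal N,
\end{align}
with $y_i,u_i\in\R$ and state $x_i={\rm col}(y_i,\dots,y_i^{(n_i-1)})$. Agent $i$ knows its order $n_i\ge1$. The gain $b_i$ and the disturbance $\nu_i$ are unknown measurable functions.

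Agent $i$ has a differentiable cost $f_i\colon\R\to\R$, whose formula it need not know. It can sample two signals $\hat y_i$ and $\hat g_i$, and
\begin{align}\label{eq:noise}
|\nu_i|\le\sigma,\quad|\hat y_i-y_i|\le\sigma,\quad|\hat g_i-\nabla f_i(y_i)|\le\sigma
\end{align}
at all times, for a known $\sigma\ge0$. The noise-free case is $\sigma=0$. The costs are as in \cite{tang}.

\begin{ass}\label{ass:cost}
There are $0<\underline l\le\bar l$ such that every difference quotient of every $\nabla f_i$ lies in $[\underline l,\bar l]$.
\end{ass}

Equivalently, each $f_i$ is $\underline l$-strongly convex with an $\bar l$-Lipschitz gradient. Hence $\sum_if_i$ has a unique minimizer $y^\star$. The digraph is assumed to be uniformly strongly connected.

\begin{ass}\label{ass:graph}
There are $\bar a,a_0,T_0>0$ such that, for every $t\ge0$, all $d_i(t)\le\bar a$ and the edges $(j,i)$ with $\int_t^{t+T_0}a_{ij}\ge a_0$ form a strongly connected digraph. Agent $i$ knows $d_i(t)$.
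\end{ass}

This includes the fixed weight-balanced digraphs of \cite{tang}, where $d_i$ is the sum of the incoming weights. Our condition on the gains is the following.

\begin{ass}\label{ass:gain}
There are unknown constants $\bar b,T,\mu>0$ such that, for all $i\in\mathcal N$ and $t\ge0$,
\begin{align}\label{eq:gain}
|b_i(t)|\le\bar b,\qquad\max_{0\le s\le T}\Big|\int_t^{t+s}b_i(\tau)\dd\tau\Big|\ge\mu.
\end{align}
\end{ass}

We seek a distributed controller, independent of the gains and of $\bar b,T,\mu$, that keeps all signals bounded and gives $y_i(t)\to y^\star$ when $\sigma=0$.

\begin{rem}
Every nonzero constant satisfies \eqref{eq:gain}. So does every bounded periodic gain that is not zero almost everywhere, even if its mean is zero. For a nonnegative gain, \eqref{eq:gain} is the persistent excitation condition of \cite{chaillet,chitour}. For gains of changing sign, the position of the absolute value matters, as Example~2 will show.
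\end{rem}

\section{Main Result}\label{sec:main}

The controller has three layers. A generator turns gradient samples into references. A sampled-data pulse changes $y_i^{(n_i-1)}$ by approximately a prescribed amount. A local supervisor combines pulses to approach the reference and decides when to sample the gradient again.

Agent $i$ holds a piecewise constant value $z_i$, specified later, and runs the generator
\begin{align}\label{sys:gen}
\begin{split}
\dot w_i&=\gamma(z_i-w_i),\\
\dot p_i&=-d_ip_i+\sum\nolimits_ja_{ij}p_j+\gamma(z_i-w_i),\\
\dot q_i&=-d_iq_i+\sum\nolimits_ja_{ij}q_j,\qquad r_i=p_i/q_i,
\end{split}
\end{align}
with $\gamma>0$, $w_i(0)=p_i(0)=z_i(0)$ and $q_i(0)=1$. Only $p_i$ and $q_i$ are transmitted. Let $w,p,q$ be the stacked vectors and $\bar w={\bm 1}^\top w/N$. Define
\begin{gather*}
\chi=\big(e^{-\bar aT_0}\min\{1,a_0\}\big)^N\in(0,1),\\
\lambda_0=-\frac{\ln(1-\chi)}{NT_0},\qquad K=\frac{2N}{\chi(1-\chi)}.
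\end{gather*}
The next estimate is a standard property of push-sum. We prove it in the form needed here.

\begin{lem}\label{lem:gen}
Under Assumption~\ref{ass:graph}, $\chi\le q_i(t)\le N$ and
\begin{align*}
|r_i(t)-\bar w(t)|&\le Ke^{-\lambda_0t}\|w(0)-\bar w(0){\bm 1}\|_\infty\\
&\quad+K\int_0^te^{-\lambda_0(t-s)}\|\dot w(s)\|_\infty\dd s.
\end{align*}
\end{lem}
\pb
Let $\Phi(t,s)$ be the transition matrix of $-L$. Its columns sum to one. Since $\bar aI-L\ge\mathcal A\ge0$ entrywise, the Peano--Baker series gives $\Phi(t,s)\ge e^{-\bar a(t-s)}(I+\int_s^t\mathcal A)$. Over a window of length $T_0$, the diagonal entries and those of the edges in Assumption~\ref{ass:graph} are thus at least $\chi^{1/N}$. The set of nodes reached from a given node grows in each window until it is $\mathcal N$. Hence all entries of $\Phi(t+NT_0,t)$ are at least $\chi$. These bounds and ${\bm 1}^\top q=N$ give $\chi\le q_i\le N$.

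The matrix $\Phi(t+NT_0,t)-\chi{\bm 1}{\bm 1}^\top$ is nonnegative, with column sums at most $1-\chi$. Therefore ${\bm 1}^\top v=0$ implies
\[
\|\Phi(t,s)v\|_1\le(1-\chi)^{-1}e^{-\lambda_0(t-s)}\|v\|_1.
\]
The vector $\tilde p=p-\bar wq$ satisfies $\dot{\tilde p}=-L\tilde p+(\dot w-\dot{\bar w}q)$. Both $\tilde p(0)=w(0)-\bar w(0){\bm 1}$ and the forcing term have zero sum, and $\|\dot w-\dot{\bar w}q\|_1\le2N\|\dot w\|_\infty$. Variation of constants and $r_i-\bar w=\tilde p_i/q_i$ give the estimate.
\pe

We now describe a pulse for one agent and drop the index $i$. A \emph{pulse} of size $c\in\R$ and integer level $\theta\ge2$ occupies an interval $[t_0,t_0+\theta)$. If $c=0$, then $u=0$ throughout. Otherwise, set
\[
h=\theta^{-5},\qquad\epsilon=h^2/n,\qquad t_k=t_0+kh,
\]
and let $D(t)$ be the left side of \eqref{eq:mvt} with $\hat y$ in place of $y$. Starting from $\beta_0=0$, apply
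\begin{align}\label{ctr:pulse}
\begin{split}
v_k&=\begin{cases}\beta_k,&|\beta_k|\ge h,\\h,&|\beta_k|<h,\end{cases}\\
u(t)&=2c\theta^2v_k,\qquad t\in[t_k,t_{k+1}),\\
\beta_{k+1}&=\beta_k+\frac{D(t_{k+1})-D(t_k+(n-1)\epsilon)}{2c\theta^2v_k}.
\end{split}
\end{align}
Stop at the first index $k^*$ with $|\beta_{k^*}|\ge1/\theta$ or $k^*=\theta^6$. Discard $\beta_{k^*}$ and put $u=0$ on $[t_{k^*},t_0+\theta)$. Since $h\le|v_k|\le1/\theta$ for $k<k^*$, the pulse is always well defined and
\begin{align}\label{eq:ubound}
|u(t)|\le2|c|\theta.
\end{align}

\begin{lem}\label{lem:pulse}
Under Assumption~\ref{ass:gain}, there are $\theta_1,C_1$, depending only on $n,\bar b,T,\mu$, such that for every pulse of level $\theta\ge\theta_1$, the function $J(t)=\int_{t_0}^tbu$ on $[t_0,t_0+\theta]$ satisfies
\begin{align*}
|J(t)|&\le2|c|+\theta^{10n+7}\sigma,\\
|J(t_0+\theta)-c|&\le C_1|c|/\theta+\theta^{10n+7}\sigma.
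\end{align*}
\end{lem}
\pb
If $|c|\le\theta^{10n+4}\sigma$, then \eqref{eq:ubound} gives $|J(t)|+|c|\le(2\bar b+1)\theta^{10n+6}\sigma$. Both claims follow for $\theta\ge2\bar b+1$.

Suppose that $|c|>\theta^{10n+4}\sigma$, and let $B(t)=\int_{t_0}^tb$. By \eqref{eq:mvt} and \eqref{eq:noise}, the numerator in \eqref{ctr:pulse} is within $2(2/\epsilon)^{n-1}\sigma$ of $\int_{t'}^{t''}(bu+\nu)$, for some $t'\in[t_k,t_k+h^2]$ and $t''\in[t_{k+1}-h^2,t_{k+1}]$. The denominator is the value of $u$ on $[t_k,t_{k+1})$ and has modulus at least $2|c|\theta^{-3}$. Thus
\begin{align*}
&\Big|\beta_{k+1}-\beta_k-\int_{t_k}^{t_{k+1}}b\Big|\\
&\qquad\le2\bar bh^2+\frac{\big(h+2(2n)^{n-1}\theta^{10n-10}\big)\theta^3\sigma}{2|c|}\\
&\qquad\le2\bar b\theta^{-10}+2(2n)^{n-1}\theta^{-11}.
\end{align*}
For $\theta\ge2(2n)^{n-1}$, summing at most $\theta^6$ such errors gives
\[
|\beta_k-B(t_k)|\le(2\bar b+1)\theta^{-4},\qquad k\le k^*.
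\]
Put $\eta=3(\bar b+1)\theta^{-4}$. As $|v_k-\beta_k|\le2h$ and $B$ is $\bar b$-Lipschitz,
\begin{align}\label{eq:vB}
|v_k-B(t)|\le\eta,\qquad t\in[t_k,t_{k+1}],\quad k<k^*.
\end{align}
In particular, $|B|\le1/\theta+\eta$ on $[t_0,t_{k^*}]$.

Take $\theta$ so large that also $\theta\ge T$, $1/\theta+\eta<\mu$ and $\theta\eta\le1$. By \eqref{eq:gain}, $|B|$ reaches $\mu$ by time $t_0+T$, so $t_{k^*}<t_0+\theta$. The pulse therefore stopped because $|\beta_{k^*}|\ge1/\theta$, and $|B(t_{k^*})|\ge1/\theta-\eta$. We obtain, for $t\le t_{k^*}$,
\[
\theta^2B(t)^2\le1+3\theta\eta,\qquad|\theta^2B(t_{k^*})^2-1|\le3\theta\eta.
\]
Finally, $2\int_{t_0}^tbB=B(t)^2$ and \eqref{eq:vB} give, for $t\le t_{k^*}$,
\[
|J(t)-c\theta^2B(t)^2|\le2|c|\theta^3\bar b\eta=6\bar b(\bar b+1)|c|/\theta.
\]
Since $J$ is constant after $t_{k^*}$, both claims hold with $C_1=(6\bar b+9)(\bar b+1)$ once $\theta\ge C_1$.
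\pe

Next, we use $n$ widely spaced pulses to steer the whole state. Let $\hat x(t)$ consist of the value and first $n-1$ derivatives at $t$ of the polynomial of degree less than $n$ that interpolates $\hat y$ at $t,t-1,\dots,t-n+1$. If $u=0$ on $[t-n,t)$, then on that interval $y$ is within $n^n\sigma/n!$ of its Taylor polynomial of degree $n-1$ at $t$. In that case
\begin{align}\label{eq:est}
\|\hat x(t)-x(t)\|\le C_0\sigma,
\end{align}
where $C_0$ depends only on $n$.

Given a target $\rho\in\R$ and a level $\theta\ge n+1$, let
\begin{gather*}
S={\rm diag}(1,\theta^2,\dots,\theta^{2n-2}),\\
\xi=S(x-\rho\ev_1),\qquad\hat\xi=S(\hat x-\rho\ev_1).
\end{gather*}
A \emph{maneuver} starting at $\ts$ ends at $\te=\ts+n\theta^2$. For $m=0,\dots,n-1$, it starts a pulse of level $\theta$ and size $c_m$ at time $\ts+m\theta^2$, where
\begin{align}\label{ctr:sizes}
{\rm col}(c_0,\dots,c_{n-1})=-\theta^{2-2n}W^{-1}\hat\xi(\ts).
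\end{align}
Outside the pulses, $u=0$.

The supervisor has one parameter $\delta\in(0,1)$. It sets $z(0)=\hat y(0)-\hat g(0)/\bar l$ and $\theta=n+1$, and applies $u=0$ until $\tau_0=n$. Round $j\ge0$ starts at $\tau_j$ and proceeds as follows.
\begin{itemize}
\item[S1.] Freeze $\rho=r(\tau_j)$ and $E=\|\hat x(\tau_j)-\rho\ev_1\|$.
\item[S2.] Perform a maneuver with target $\rho$ and the current level $\theta$. With that same level, evaluate the tests
\begin{align}
\|\hat\xi(\te)\|&\le\tfrac12\|\hat\xi(\ts)\|+\theta^{12n+6}\sigma,\label{test:a}\\
\|\hat x(\te)-\rho\ev_1\|&\le\delta E+3\theta^{12n+6}\sigma.\label{test:b}
\end{align}
\item[S3.] If \eqref{test:a} failed, double $\theta$.
\item[S4.] If \eqref{test:b} failed, return to S2. Otherwise, replace $z$ by $\hat y(\te)-\hat g(\te)/\bar l$ and start round $j+1$ at $\tau_{j+1}=\te$.
\end{itemize}

The rounds of different agents are not synchronized. Since $\theta^2-\theta\ge n$, estimate \eqref{eq:est} holds at both ends of every maneuver. Each maneuver lasts at least four time units and takes finitely many samples. The closed loop therefore has a unique solution on $[0,\infty)$ for any bounded measurable gains.

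\begin{lem}\label{lem:round}
Under Assumption~\ref{ass:gain}, there are $\bar\theta,\bar\tau,G$, depending only on $n,\bar b,T,\mu,\delta$, with the following properties. The level never exceeds $\bar\theta$, and every round lasts at most $\bar\tau$. Moreover, $\psi_j(t)=\|x(t)-r(\tau_j)\ev_1\|$ satisfies, for $t\in[\tau_j,\tau_{j+1})$,
\begin{align}
\psi_j(t)+|u(t)|&\le G(\psi_j(\tau_j)+\sigma),\label{eq:peak}\\
\psi_j(\tau_{j+1})&\le\delta\psi_j(\tau_j)+G\sigma.\label{eq:contract}
\end{align}
\end{lem}
\pb
We first bound the level. During a maneuver, $\dot\xi=\theta^{-2}A\xi+\theta^{2n-2}\ev_n(bu+\nu)$, so
\[
e^{-nA}\xi(\te)=\xi(\ts)+\theta^{2n-2}\!\int_{\ts}^{\te}\!\phi\Big(\frac{t-\ts}{\theta^2}\Big)(bu+\nu)\dd t.
\]
Let $\theta\ge\theta_1$, and let $J_m$ be the function of Lemma~\ref{lem:pulse} for pulse $m$, written in the variable $s=(t-\ts)/\theta^2$. After integration by parts, the contribution of $bu$ over this pulse to the integral is
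\[
\phi(m+1/\theta)J_m(m+1/\theta)-\int_m^{m+1/\theta}\phi'(s)J_m(s)\dd s.
\]
By Lemma~\ref{lem:pulse}, this is within $C(|c_m|/\theta+\theta^{10n+7}\sigma)$ of $\phi(m)c_m$, where $C$ is independent of $\theta$. By \eqref{ctr:sizes},
\[
\theta^{2n-2}\sum\nolimits_m\phi(m)c_m=-\hat\xi(\ts)
\]
and $\theta^{2n-2}|c_m|\le\|W^{-1}\|\,\|\hat\xi(\ts)\|$. The term with $\nu$, and $\xi-\hat\xi$ at both ends, are bounded by a constant times $\theta^{2n}\sigma$. Altogether,
\[
\|\hat\xi(\te)\|\le\frac{C_2}{\theta}\big(\|\hat\xi(\ts)\|+\theta^{12n+6}\sigma\big),
\]
with $C_2$ depending only on $n$ and $C_1$. Hence \eqref{test:a} holds whenever $\theta\ge\theta_2=\max\{\theta_1,2C_2\}$. The level stays at most $\bar\theta=\max\{n+1,2\theta_2\}$ and takes at most $\log_2\bar\theta$ values.

Now fix a round and write $Y(t)=\|\hat x(t)-\rho\ev_1\|+\sigma$. A maneuver lasts at most $n\bar\theta^2$. By \eqref{eq:ubound}, \eqref{eq:est} and \eqref{ctr:sizes}, there is a constant $G_1$ such that every maneuver, successful or not, satisfies
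\begin{align}\label{eq:crude}
\begin{split}
\|x(t)-\rho\ev_1\|+|u(t)|&\le G_1Y(\ts),\quad t\in[\ts,\te),\\
Y(\te)&\le G_1Y(\ts).
\end{split}
\end{align}

Split the round into at most $\log_2\bar\theta$ blocks of maneuvers of equal level. A maneuver that is followed by another in its block has passed \eqref{test:a}. After $m$ such maneuvers in a block that began at $t'$,
\begin{align}\label{eq:block}
\|\hat x-\rho\ev_1\|\le\|\hat\xi\|\le2^{-m}\bar\theta^{2n}Y(t')+2\theta^{12n+6}\sigma.
\end{align}
Using \eqref{eq:crude} for the last maneuver of a block, we see that $Y$ grows by a bounded factor in each block. Thus $Y\le G_2(E+\sigma)$ at both ends of all maneuvers of the round, for a constant $G_2$.

Choose an integer $m\ge1$ with $2^{-m}\bar\theta^{2n}G_2\le\delta$. If a block had more than $m$ maneuvers, \eqref{eq:block} would imply \eqref{test:b} after the $m$th, and the round would have ended there. So the round lasts at most $\bar\tau=mn\bar\theta^2\log_2\bar\theta$. Finally, $E\le\psi_j(\tau_j)+C_0\sigma$. Then \eqref{eq:peak} follows from \eqref{eq:crude}, and \eqref{eq:contract} from \eqref{test:b} and \eqref{eq:est}.
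\pe

It remains to close the loop through the real-time gradients. The constants $G$ and $\bar\tau$ depend on the unknown gains, so the tuning must not involve them. This is possible because gradients are resampled only at the ends of rounds, where the known factor $\delta$ applies.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:cost} and \ref{ass:graph} hold, and choose
\[
\delta=\frac{\underline l}{4\bar l},\qquad0<\gamma\le\frac{\delta\lambda_0}{2K}.
\]
Apply the generator \eqref{sys:gen} and the supervisor S1--S4 to the agents \eqref{sys:agent}. For all gains satisfying Assumption~\ref{ass:gain}, all initial states, and all perturbations satisfying \eqref{eq:noise},
\begin{align}\label{eq:main}
\|x_i(t)-y^\star\ev_1\|+|u_i(t)|\le M\big(\Delta e^{-\lambda t}+\sigma\big)
\end{align}
for $i\in\mathcal N$ and $t\ge0$, where
\[
\Delta=\max_i\big(\|x_i(0)-y^\star\ev_1\|+|\nabla f_i(y^\star)|\big).
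\]
The constants $M,\lambda>0$ depend only on $\gamma$, $N$, the orders, and the constants in the three assumptions. All controller states are bounded. Each input is piecewise constant, with hold times bounded below by a positive constant depending on the same data.
\end{thm}
\pb
Let $F_i(y)=y-\nabla f_i(y)/\bar l$ and $z_i^\star=F_i(y^\star)$. By Assumption~\ref{ass:cost}, $F_i$ is $(1-4\delta)$-Lipschitz. By optimality, the average of the $z_i^\star$ is $y^\star$. Write $\tau_{i,j}$ for the round times of agent $i$. Take the constants of Lemma~\ref{lem:round} common to all agents, and enlarge $\bar\tau$ by $\max_in_i$ so that also $\tau_{i,1}\le\bar\tau$.

Fix $\Delta'>\Delta$ and $0<\lambda<\min\{\gamma,\lambda_0\}$, and put
\[
\omega(t)=\Delta'e^{-\lambda t}+\sigma,\qquad\alpha=e^{\lambda\bar\tau}.
\]
Then $\omega(s)\le e^{\lambda(t-s)}\omega(t)$ for $s\le t$. For a finite horizon $H$, let $R,Z,V$ be the suprema over $i$ and $t\le H$ of
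\[
\frac{|r_i(t)-y^\star|}{\omega(t)},\qquad\frac{|z_i(t)-z_i^\star|}{\omega(t)},\qquad\frac{|w_i(t)-z_i^\star|}{\omega(t)},
\]
respectively. Let $X$ be the maximum of $\|x_i(t)-y^\star\ev_1\|/\omega(t)$ over $i$ and over the times $t\in\{0,\tau_{i,0},\tau_{i,1},\dots\}$ not exceeding $H$. These four numbers are finite. Below, $C$ denotes constants depending only on $\lambda$ and the data listed in the theorem.

At $t=0$ and $t=\tau_{i,0}$, the ratio defining $X$ is at most $C$, because $u_i=0$ until $\tau_{i,0}$. At later round times, \eqref{eq:contract} gives
\begin{align*}
\|x_i(\tau_{i,j+1})-y^\star\ev_1\|&\le\delta\|x_i(\tau_{i,j})-y^\star\ev_1\|\\
&\quad+(1+\delta)|r_i(\tau_{i,j})-y^\star|+G\sigma.
\end{align*}
Consequently,
\begin{align}\label{eq:X}
X\le\alpha\delta X+\alpha(1+\delta)R+C.
\end{align}
The value $z_i(t)$ is within $(1+1/\bar l)\sigma$ of $F_i(y_i(t'))$, where $t'\ge t-\bar\tau$ is the time at which it was stored. Hence
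\begin{align}\label{eq:Z}
Z\le\alpha(1-4\delta)X+C.
\end{align}
Both $|w_i(0)-z_i^\star|$ and $|w_i(0)-y^\star|$ are at most $C\omega(0)$. Integrating the first equation of \eqref{sys:gen} yields
\begin{align}\label{eq:V}
V\le\frac{\gamma}{\gamma-\lambda}Z+C.
\end{align}
Also, $|\bar w-y^\star|\le V\omega$ and $\|\dot w\|_\infty\le\gamma(Z+V)\omega$ on $[0,H]$. Lemma~\ref{lem:gen} then gives
\begin{align}\label{eq:R}
R\le V+\frac{K\gamma}{\lambda_0-\lambda}(Z+V)+C.
\end{align}

Substituting \eqref{eq:Z}--\eqref{eq:R} into \eqref{eq:X} gives $X\le\kappa(\lambda)X+C$, where $\kappa$ is continuous at zero and
\begin{align*}
\kappa(0)&=\delta+(1+\delta)\Big(1+\frac{2K\gamma}{\lambda_0}\Big)(1-4\delta)\\
&\le\delta+(1+\delta)^2(1-4\delta)\le1-\delta.
\end{align*}
Fix $\lambda>0$ with $\kappa(\lambda)<1$. Then $X,Z,V,R\le C$, uniformly in $H$, $\Delta'$ and $\sigma$. By \eqref{eq:peak}, the left side of \eqref{eq:main} is at most $C\omega(t)$ throughout every round. The same holds on $[0,\tau_{i,0})$, where $u_i=0$. Letting $\Delta'\downarrow\Delta$ proves \eqref{eq:main}.

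These estimates bound $z_i,w_i,r_i$ and the pulse sizes. Lemma~\ref{lem:gen} bounds $q_i$ and $p_i=q_ir_i$, and every stored $\beta_k$ has modulus less than one. The levels are at most $\bar\theta$, so each input value is held for a time of at least $\bar\theta^{-5}$.
\pe

We next show that Assumption~\ref{ass:gain} is necessary for a task much weaker than \eqref{eq:main}. Fix bounded measurable gains and let $\nu_i=0$. For $t_0\ge0$, let $\Sigma(t_0)$ be the system with gains $b_i(t_0+\cdot)$ and initial states $x_i(0)=(y^\star+1)\ev_1$. We say that its error is \emph{halved at time $H$} if $|y_i(H)-y^\star|\le1/2$ for all $i$.

A \emph{feedback} will mean any deterministic causal map from measured states and gradients to inputs. It may be centralized. We require only that, for all bounded measurable gains, the noise-free closed loop has a global solution with locally integrable inputs.

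\begin{thm}\label{thm:exact}
Let Assumptions~\ref{ass:cost} and \ref{ass:graph} hold, and let $b_1,\dots,b_N$ be bounded and measurable. The following are equivalent.
\begin{itemize}
\item[(i)] Assumption~\ref{ass:gain} holds.
\item[(ii)] There are $H,U>0$ such that, for every $t_0$, the error of $\Sigma(t_0)$ can be halved at time $H$ by inputs whose moduli and total variations on $[0,H]$ are at most $U$. The inputs may depend on $t_0$ and on the entire gains.
\item[(iii)] There are $H,\sigma>0$ and a single feedback such that, for every $t_0$, every closed-loop solution of $\Sigma(t_0)$ on $[0,H]$ with measurement errors at most $\sigma$ has its error halved at time $H$.
\end{itemize}
\end{thm}
\pb
Assume (i). All shifted gains satisfy \eqref{eq:gain} with the same constants, so $M,\lambda,\Delta$ in Theorem~\ref{thm:main} do not depend on $t_0$ or $\sigma$. Choose $\sigma=1/(4M)$ and $H$ with $M\Delta e^{-\lambda H}\le1/4$. Our controller then gives (iii). Its inputs are uniformly bounded and their hold times are uniformly bounded below, which gives (ii).

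Assume (ii). Fix $i$ and $t_0$, and let $B(t)=\int_{t_0}^{t_0+t}b_i$ and $B^*=\max_{[0,H]}|B|$. Integration by parts gives, for $t\le H$,
\[
|y_i^{(n_i-1)}(t)-y_i^{(n_i-1)}(0)|=\Big|\int_0^tu_i\dd B\Big|\le2UB^*.
\]
The agent starts at rest, so integrating $n_i-1$ times yields
\[
\frac12\le|y_i(H)-y_i(0)|\le\frac{2UH^{n_i-1}}{(n_i-1)!}B^*.
\]
This bounds $B^*$ below uniformly in $t_0$, and (i) holds with $T=H$.

Finally, assume (iii) and suppose that (i) fails. Then there are an agent $i$ and times $t_m$ with
\[
\max_{0\le s\le H}\Big|\int_{t_m}^{t_m+s}b_i\Big|\to0.
\]
Along a subsequence, the vectors $b^m=b(t_m+\cdot)$ converge weak-$*$ in $L^\infty(0,H)$ to some $b^\infty$, and $b_i^\infty=0$ almost everywhere. Extend $b^\infty$ by zero. Let $(x^\infty,u^\infty)$ be a noise-free closed-loop solution for $b^\infty$ from the same initial states. Then $y_i^\infty\equiv y^\star+1$.

Let $x^m$ be the response of $\Sigma(t_m)$ to the fixed input $u^\infty$. For each agent $j$, the functions $\int_0^tb_j^mu_j^\infty$ converge pointwise to $\int_0^tb_j^\infty u_j^\infty$. They are equicontinuous because $u_j^\infty$ is integrable. Hence $x^m\to x^\infty$ uniformly on $[0,H]$, and so do the gradients at the outputs.

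For large $m$, the states and gradients along $x^\infty$ are therefore valid measurements of those along $x^m$, with errors at most $\sigma$. The feedback answers these measurements with $u^\infty$. So $(x^m,u^\infty)$ is one of the solutions covered by (iii). But $y_i^m(H)\to y^\star+1$, a contradiction.
\pe

\begin{rem}
For constant gains, a fixed weight-balanced digraph and $\sigma=0$, Theorem~\ref{thm:main} solves both problems of \cite{tang} with one controller. It removes the common-sign hypothesis for real-time gradients and the measurement of output derivatives. It also replaces asymptotic convergence by the exponential estimate \eqref{eq:main}. By Theorem~\ref{thm:exact}, the same controller succeeds for every bounded gain for which (ii) is possible with the gain known in advance.
\end{rem}

\begin{rem}
As in \cite{tang}, the tuning uses global bounds on the costs and the digraph. Unlike the smooth laws there, our controller is hybrid and has prescribed local initial values. The powers of $\theta$ were chosen to simplify the proofs, and they lead to very conservative sampling rates and constants. Theorem~\ref{thm:exact} concerns performance that is uniform in the starting time. It does not rule out nonuniform convergence for other gains.
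\end{rem}

\section{Examples}\label{sec:ex}

Both examples are analytic and involve no numerical simulation.

{\em Example 1}. Take first-order agents with $\sigma=0$. Let $b_1$ be $\sin t$, or a symmetric square wave of any period, and let the other gains be nonzero constants. Theorem~\ref{thm:main} gives exponential optimal consensus.

Now apply the controller of Theorem~1 in \cite{tang}, with its generator started at equilibrium. The error $\zeta=y_1-y^\star$ and the adaptive gain $k$ satisfy
\[
\dot\zeta=b_1(t)\Psi(k)\zeta,\qquad\dot k=\zeta^2,
\]
where $\Psi$ is a smooth Nussbaum function. The primitive $B(t)=\int_0^tb_1$ is bounded, and for $\zeta(0)\ne0$,
\[
\ln\Big|\frac{\zeta(t)}{\zeta(0)}\Big|=B(t)\Psi(k(t))-\int_0^tB\,\Psi'(k)\,\dot k\dd s.
\]
If the increasing function $k$ were bounded, the right side would be bounded. The solution would then be global with $|\zeta|$ bounded away from zero, which forces $k\to\infty$. Hence $k$ is unbounded for every choice of $\Psi$. This is consistent with \cite{tang}, where the gains are constant, and shows that a different Nussbaum function would not extend that design to our setting.

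{\em Example 2}. A bounded gain satisfies \eqref{eq:gain} if every window of length $T$ contains a subinterval over which its integral has modulus at least $2\mu$. This covers periodic gains that are not zero almost everywhere, with $T$ equal to two periods. It covers gains with $|b|\ge\underline b>0$ and at most $m$ sign changes per unit time, since each unit window contains an interval of constant sign of length at least $1/(m+1)$. It also covers uniformly continuous gains for which $\int_t^{t+T}b^2$ is bounded away from zero.

The gain $b^\circ(t)={\rm sgn}(\sin t^2)$ behaves differently. Its intervals of constant sign have decreasing lengths that tend to zero. Its integrals over subintervals of $[t,\infty)$ are therefore at most $\sqrt\pi$ in modulus and tend uniformly to zero as $t\to\infty$. Thus both (ii) and (iii) of Theorem~\ref{thm:exact} fail for $b^\circ$, although $|b^\circ|=1$ almost everywhere.

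The gain $b^\circ+1/2$ has the same reversal times as $b^\circ$, so it has no dwell time, even on average. Yet its integral over any window of length $6$ is at least $3-\sqrt\pi>1$. Theorem~\ref{thm:main} applies, and the sampling rate stays bounded while the reversal rate tends to infinity.

\section{Conclusion}\label{sec:con}

For heterogeneous integrator chains with strongly convex smooth costs over uniformly strongly connected digraphs, we have obtained exponential optimal consensus under unknown control directions that may reverse infinitely often. Among bounded gains, condition \eqref{eq:gain} is necessary and sufficient in the uniform senses of Theorem~\ref{thm:exact}. Matrix-valued gains, nonlinear drift and sharp sampling requirements are not treated here.

\end{document}
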